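# ROAM: Accelerated Decentralized Optimization over Time-Varying Networks with Randomly Placed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADOM solves smooth and strongly convex problems over time-varying networks in $O(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds, where $\chi$ and $\kappa$ are the condition numbers of the network and of the functions. This product is optimal if an adversary decides which node stores which function. We show that it can be avoided if arbitrary functions are placed once at random, independently of the network. Our method ROAM uses gossip with short messages and puts no limit on how often the links change. Up to logarithmic factors, it needs $\chi+\chi_{\rm Q}\sqrt\kappa$ rounds for quadratic functions and $\chi+\chi_{\rm S}\sqrt\kappa$ rounds for general ones, where $\chi_{\rm Q}$ and $\chi_{\rm S}$ measure how quickly gossip spreads locally. On every bounded-degree network with Laplacian gossip, $\chi_{\rm Q}=O(\chi^{3/4})$ and $\chi_{\rm S}=O(\chi^{8/9})$. On some networks both are $O(1)$, although adversarial placement still costs $\Omega(\chi\sqrt\kappa)$ there. Among support-respecting methods, the quadratic rate is minimax optimal up to logarithms for $1\le\chi_{\rm Q}\le\sqrt\chi$.

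## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
in which every $f_i$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa:=L/\mu$. Each of $n$ nodes stores one function. In a communication round, a node exchanges vectors with its neighbors in a connected undirected graph.

### 1.1 Time-varying networks

The graph may be different in every round. Let $\chi$ be the condition number of the sequence of gossip matrices (Section 4.1). Kovalev et al. (2021a) showed that their method ADOM is slower than centralized Nesterov acceleration by a factor of $O(\chi)$. Kovalev et al. (2021b) then proved that this factor is necessary. On fixed networks the optimal factor is $\sqrt\chi$ (Scaman et al., 2017). In both cases the network factor *multiplies* $\sqrt\kappa$, as if every accelerated step had to wait for a global consensus.

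### 1.2 On the random placement regime

These lower bounds split a hard function in two and put the halves on opposite sides of a bottleneck. The data and the network are therefore chosen together. Often they are unrelated: a dataset is shuffled before it is distributed, or devices move for reasons that have nothing to do with their data. The experiments with ADOM also generate the graphs separately from the data.

We keep the functions and the network arbitrary and randomize only the assignment between them. This includes independent and identically distributed $f_i$. We assume no similarity, so two local Hessians may differ by as much as $L-\mu$.

### 1.3 Methods for time-varying networks

ADOM uses dual gradients. The same complexity is attained with primal gradients by ADOM+ (Kovalev et al., 2021b) and by Acc-GT with multi-consensus (Li & Lin, 2021). Smaller network factors have been obtained by restricting the changes of the graph (Rogozin et al., 2019; Metelev et al., 2023; Dvinskikh et al., 2026). These rates keep the product form, with a factor of at least $\sqrt\chi$.

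## 2 Summary of Contributions

### 2.1 New algorithms

We propose ROAM (Random-placement Optimization by Accelerated Mixing) in two versions. ROAM-Q handles quadratics and sends at most $\log_2\chi+2$ vectors per message. ROAM-S handles all smooth and strongly convex functions and sends two. Both use $O(1)$ primal gradients per node and round, and neither knows the future graphs.

### 2.2 Convergence analysis

Table 1 lists our rates, and Table 2 evaluates the new network parameters. The rate of ROAM-Q extends to logistic regression at the cost of a factor depending on the norms of the features and of the solution (Corollary 1).

**Table 1.** Communication complexity over time-varying networks.

| Method | Functions | Placement | Rounds |
|---|---|---|---|
| ADOM, ADOM+, Acc-GT | general | any | $O(\chi\sqrt\kappa\log\frac1\varepsilon)$ |
| **ROAM-Q** (Theorem 1) | quadratic | random | $\tilde O((\chi+\chi_{\rm Q}\sqrt\kappa)\log\frac1\varepsilon)$ |
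| **ROAM-S** (Theorem 2) | general | random | $\tilde O((\chi+\chi_{\rm S}\sqrt\kappa)\log\frac1\varepsilon)$ |
| **Lower bound** for $\chi_{\rm Q}\le\sqrt\chi$ (Theorem 3) | quadratic | random | $\Omega(\chi+\chi_{\rm Q}\sqrt\kappa)$ |

**Table 2.** Upper bounds, up to constants, on the factor in front of $\sqrt\kappa$. The first three rows use graph Laplacians. The tori have equal sides and may be relabeled arbitrarily in every round.

| Graphs | ADOM | $\chi_{\rm S}$ | $\chi_{\rm Q}$ |
|---|---|---|---|
| connected, bounded degree | $\chi$ | $\chi^{8/9}$ | $\chi^{3/4}$ |
| two-dimensional tori | $\chi$ | $\chi^{4/5}$ | $\chi^{1/2}$ |
| four-dimensional tori | $\chi$ | $\chi^{2/3}$ | $1$ |
| two cliques with a moving bridge, $n\ge\chi^4$ | $\chi$ | $1$ | $1$ |

On the networks in the last row, adversarial placement requires $\Omega(\chi\sqrt\kappa)$ rounds. Random placement turns this product into the sum $\chi+\sqrt\kappa$, up to logarithms.

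### 2.3 Innovations in the analysis

The analysis of ADOM treats gossip as a compression operator of quality $1/\chi$. Our starting point is that gossip is a much better compressor on a randomly permuted vector. The difficulty is that the permutation is drawn only once, so the iterates soon depend on it.

For quadratics, we represent the entire time-varying network by a single contraction acting on space and time. Von Neumann's inequality then permits a frequency-domain analysis, although the gossip matrices do not commute. A decomposition over time scales places gossip on both sides of every Hessian error, where matrix concentration controls it for all iterates at once.

For general functions, we solve each proximal subproblem accurately enough that its randomly rounded solution does not depend on the placement. The same placement can then be reused as if it were fresh.

### 2.4 Comparison to methods for random or similar data

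Statistical preconditioning reduces $\kappa$ when individual functions are similar (Shamir et al., 2014; Hendrikx et al., 2020). Its accelerated decentralized version keeps a multiplicative network factor (Tian et al., 2022). Lee et al. (2015) and Shamir (2016) study variance reduction on randomly partitioned data, without a time-varying graph. The exponent $1/4$ in our parameter $\chi_{\rm S}$ corresponds to the birthday threshold that Shamir notes for general losses.

Richards & Rebeschini (2019) use concentration of local objectives to analyze decentralized gradient descent. Vogels et al. (2023) analyze decentralized SGD through an effective number of neighbors, a close relative of our spreading profile. Neither work gives an accelerated linear rate to the solution of (1).

### 2.5 Limitations

We do not know whether $\chi_{\rm S}$ can be replaced by $\chi_{\rm Q}$ for general functions, and we claim no optimality for $\chi_{\rm Q}>\sqrt\chi$. The constants and logarithmic factors are large, and we report no experiments.

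## 3 Problem Formulation and the Accelerated Proximal Point Method

### 3.1 Random placement

**Assumption 1.** Node $v\in[n]$ stores $f_{\pi(v)}$, where $\pi$ is a uniformly random permutation drawn once. The sequence of networks depends neither on $\pi$ nor on the randomness of the algorithm.

Let $R$ satisfy $\|\nabla f_i(0)\|\le\mu R$ for all $i$. The minimizer $x^*$ of (1) then satisfies $\|x^*\|\le R$. An *$\varepsilon$-solution* is a point $x$, known to all nodes, with $\|x-x^*\|\le\varepsilon R$. Here $0<\varepsilon\le1/2$.

For a failure probability $\delta\in(0,1)$, put
$$\Lambda:=2nd\chi\kappa\log_2(2/\varepsilon)/\delta,\qquad \ell:=\log_2\Lambda .$$
The notation $\tilde O$ hides powers of $\ell$. We call an error *negligible* if it is at most $\Lambda^{-C}R$ (for gradients, $\Lambda^{-C}\mu R$), where the constant $C$ can be made as large as required at a constant-factor cost. Negligible probabilities are defined in the same way.

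The nodes know $n,L,\mu,R,\chi$ and the profile $\rho$ of Section 4.2. An upper bound on $\rho$ may be used in its place.

### 3.2 Accelerated proximal point method

For $\lambda>0$, let $\Phi_c(x):=f(x)+\frac\lambda2\|x-c\|^2$, let $\operatorname{prox}(c)$ be its minimizer, and put $q:=1+\lambda/\mu$. Following Güler (1992), we start from $x^0=c^0=0$ and iterate
$$x^{k+1}\approx\operatorname{prox}(c^k),\qquad c^{k+1}=x^{k+1}+\frac{\sqrt q-1}{\sqrt q+1}\,(x^{k+1}-x^k).\tag2$$

**Lemma 1.** *Suppose that every proximal point computed so far in (2) has error at most $R/(32\kappa q^{3/2})$. Then $\|c^k\|\le11\sqrt q\,R$. After $k=O(\sqrt q\log(2q\kappa))$ steps, $\|x^k-x^*\|\le R/(4\kappa)$.*

## 4 Decentralized Communication

### 4.1 Gossip matrices

The gossip matrix $W(t)$ of round $t$ is a Laplacian of the current graph with positive edge weights. Let $\lambda_{\max}$ and $\lambda^+_{\min}>0$ be the supremum and infimum of the positive eigenvalues of all these matrices, and let $\chi:=\lambda_{\max}/\lambda_{\min}^+<\infty$. Define
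$$M_t:=I-W(t)/\lambda_{\max},\qquad M_{t,r}:=M_{t+r-1}\cdots M_t,\qquad J:=\tfrac1n\mathbf 1\mathbf 1^\top ,$$
with $M_{t,0}=I$. Each $M_{t,r}$ is nonnegative and doubly stochastic, and $\|M_{t,r}-J\|\le e^{-r/\chi}$. Multiplication by $M_{t,r}$ takes $r$ rounds. These matrices act blockwise on $(\mathbb R^d)^n$.

### 4.2 The spreading profile

Define
$$\rho(r):=\sup_t\max_v\max\{\|M_{t,r}e_v\|^2,\ \|M_{t,r}^\top e_v\|^2\}.$$
Informally, $r$ rounds spread a value over $1/\rho(r)$ nodes. Our network parameters are
$$\chi_{\rm Q}:=\max_{0\le r\le\chi}(r+1)\sqrt{\rho(r)},\qquad \chi_{\rm S}:=\min_{r\ge1}\big(r+\chi\,\rho(r)^{1/4}\big),$$
where $r$ ranges over integers. Both are at most $\chi+1$.

**Lemma 2.** *Suppose that, for constants $\nu,C_0>0$, all $t$ and all $u\perp\mathbf 1$,*
$$\|u\|^{2+4/\nu}\le C_0\; u^\top(I-M_t)u\;\|u\|_1^{4/\nu}.\tag3$$
*Then $\chi_{\rm Q}=O(1+\chi^{1-\nu/4})$ and $\chi_{\rm S}=O(\chi^{8/(8+\nu)})$. For unweighted Laplacians of connected graphs of bounded degree, (3) holds with $\nu=1$.*

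On a $\nu$-dimensional torus, (3) is the standard Nash inequality (Diaconis & Saloff-Coste, 1996). It is invariant under relabeling the nodes.

### 4.3 Averaging and rounding

The routine $\operatorname{Average}(a_v)$ gossips the vectors $a_v$ for $O(\chi\ell)$ rounds. Then, for $\lceil\chi\ln 2n\rceil$ rounds, each node takes the coordinatewise maximum over itself and its neighbors. A product of that many matrices $M_t$ has only positive entries, so all nodes end with the same vector. It lies within $\Lambda^{-C}\max_v\|a_v\|$ of the true mean, for any prescribed constant $C$.

ROAM-S also uses the rounding $Q(x)_j:=h\lfloor x_j/h+\xi\rfloor$. The shift $\xi$ is uniform on $[0,1)$ and is drawn afresh at each use from a shared seed. For fixed $x,x'$,
$$\|Q(x)-x\|\le h\sqrt d,\qquad \Pr[Q(x)\ne Q(x')]\le\sqrt d\,\|x-x'\|/h.\tag4$$
Rounding in order to reuse randomness goes back to Saks & Zhou (1999). It is also central to reproducible learning (Impagliazzo et al., 2022).

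## 5 ROAM: Algorithm and its Analysis

### 5.1 The outer loop

**Algorithm 1: one stage of ROAM.** Run (2) for the number of steps in Lemma 1. Compute each $\operatorname{prox}(c)$ as follows.

1. Set $w=0$.
2. Repeat $K=O(\ell)$ times:
   - Set $g=\operatorname{Average}(\nabla f_{\pi(v)}(w)+\lambda(w-c))$. In ROAM-S, replace $g$ by $Q(g)$.
   - Set $w=\operatorname{Epoch}(w,g)$, using Algorithm 2 or 3.
3. Return $w$ in ROAM-Q, and $Q(w)$ in ROAM-S.

A stage ends at a point $x$ with $\|\nabla f(x)\|\le\mu R/4$. The nodes gossip their gradients at $x$ for $O(\chi\ell)$ rounds. This gives vectors $a_v$ with the same sum and with $\|a_v\|\le\mu R/2$. Node $v$ adds a linear term to its function so that its gradient at $x$ becomes $a_v$, and the origin is moved to $x$.

The added terms sum to zero, and they change neither Hessians nor gradient differences. The next stage therefore solves the same problem with $R/2$ in place of $R$. After $\lceil\log_2\frac1\varepsilon\rceil$ stages we have an $\varepsilon$-solution.

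### 5.2 Design and analysis of ROAM-Q

Let each $f_i$ be quadratic with Hessian $H_i$. Put $\bar H:=\frac1n\sum_iH_i$ and $A:=\bar H+\lambda I$. An epoch approximates $A^{-1}g$.

Let $m:=\lfloor\log_2\chi\rfloor+1$. For $0\le j<m$, set $r_j:=2^j$ and $\alpha_j:=1/(1+r_j)$, and write $r_*:=r_{m-1}$. With a large constant $C_1$, choose
$$\gamma=C_1L\chi_{\rm Q}^2m^8\ell,\qquad \lambda=2m\gamma/r_*^2,\qquad T=8\cdot88^2\,m^4r_* .\tag5$$

**Algorithm 2: epoch of ROAM-Q.**

1. At every node, set $x^0=0$, $y^0=g$ and $u_j^0=0$ for all $j$.
2. For $t=0,\dots,T-2$, gossip $y^t$ and all $u^t_j$ for one round, obtaining $\tilde y$ and $\tilde u_j$. Then compute at node $v$
$$x^{t+1}=\frac{\tilde y+\gamma\sum_j\alpha_j\tilde u_j}{\lambda+\gamma\sum_j\alpha_j},\qquad u_j^{t+1}=\tilde u_j+\alpha_j(x^{t+1}-\tilde u_j),$$
$$y^{t+1}=\tilde y+g-(H_{\pi(v)}+\lambda I)x^{t+1}.$$
3. Return $w-\operatorname{Average}(\frac1T\sum_{t<T}x_v^t)$.

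The vector $y$ accumulates residuals and acts as momentum. The filters $u_j$ damp each oscillation at a rate roughly proportional to its frequency. Banks of relaxation filters are used in this way to model seismic attenuation (Liu et al., 1976).

Two lemmas drive the analysis. Let $\mathcal R:=\{0,r_0,\dots,r_{m-1}\}$ and
$$E:=\operatorname{diag}(H_{\pi(v)}-\bar H)_{v},\qquad \lambda_r:=\lambda+\frac\gamma{(r+1)^2},\qquad P_r:=(\bar H+\lambda_rI)^{-1/2}.$$

**Lemma 3.** *Let $c_0:=1/(32\cdot264^2)$. Under Assumption 1, with probability at least $1-\delta$, all $r,r'\in\mathcal R$ and all rounds $t\ge r'$ of the run satisfy*
$$\|(M_{t,r}\otimes P_r)\,E\,(M_{t-r',r'}\otimes P_{r'})\|\le c_0/m^4.\tag6$$

**Lemma 4.** *Assume (6). In every epoch, $\frac1{nT}\sum_{v,t}x_v^t=\mathcal Tg$ for a matrix $\mathcal T$ with*
$$\|I-A^{1/2}\mathcal TA^{1/2}\|\le\tfrac12 .$$
*Moreover, $\|x_v^t\|\le\Lambda^{O(1)}\|g\|/\mu$ for all $v$ and $t$.*

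### 5.3 Design and analysis of ROAM-S

Let $r$ attain the minimum defining $\chi_{\rm S}$, and write $\rho=\rho(r)$. With a small constant $c_1>0$, choose
$$N=\big\lfloor\min\{\sqrt\kappa,\ c_1(K\rho)^{-1/4}\}\big\rfloor,\qquad \lambda=\frac L{N^2},\qquad T=36N,$$
$$\theta=\frac1{2L},\qquad\eta=N\theta,\qquad p=768N\rho .$$
If $N=0$, a stage instead runs Nesterov's method on $f$, computing each gradient by Average.

Put $\phi_i(x):=f_i(x)+\frac\lambda2\|x-c\|^2$. At the start of each proximal subproblem, all nodes are marked *unused*.

**Algorithm 3: epoch of ROAM-S.**

1. At every node, set $y^0=z^0=w$.
2. For $k=0,\dots,T-1$:
   - Set $x^k=(z^k+Ny^k)/(N+1)$.
   - Each unused node $v$, independently with probability $p$, becomes used and sets $g_v=g+\frac1p\big(\nabla\phi_{\pi(v)}(x_v^k)-\nabla\phi_{\pi(v)}(w)\big)$. Every other node sets $g_v=g$.
   - Gossip $x_v^k-\theta g_v$ and $z_v^k-\eta g_v$ for $r$ rounds, obtaining $y^{k+1}$ and $z^{k+1}$.
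3. Return $w+\operatorname{Average}(\frac1T\sum_{k<T}x_v^k-w)$.

The update combines linear coupling (Allen-Zhu & Orecchia, 2017) with the SVRG estimator (Johnson & Zhang, 2013). An unused node holds an almost uniform sample from the *whole* collection of functions. The analysis can therefore measure every local iterate by the global objective, and it needs no bound on the consensus error.

**Lemma 5.** *Let Assumption 1 hold and $N\ge1$. Let $c$ be independent of $\pi$, with $\|c\|\le11\sqrt q\,R$. For a suitable $K=O(\ell)$ and a sufficiently fine rounding grid, step 2 of Algorithm 1 computes $\operatorname{prox}(c)$ with negligible error, except with negligible probability. It takes $\tilde O(Nr+\chi)$ rounds.*

### 5.4 Main convergence theorems

**Theorem 1.** *Let the $f_i$ be quadratic, with $\mu I\preceq H_i\preceq LI$, and let Assumption 1 hold. With probability at least $1-\delta$, ROAM-Q finds an $\varepsilon$-solution in*
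$$\tilde O\big((\chi+\chi_{\rm Q}\sqrt\kappa)\log\tfrac1\varepsilon\big)$$
*rounds. Only the Hessians need to be placed at random. The linear terms may depend arbitrarily on $\pi$.*

**Theorem 2.** *Let the $f_i$ be $L$-smooth and $\mu$-strongly convex, and let Assumption 1 hold. With probability at least $1-\delta$, ROAM-S finds an $\varepsilon$-solution in*
$$\tilde O\big((\chi+\chi_{\rm S}\sqrt\kappa)\log\tfrac1\varepsilon\big)$$
*rounds.*

**Corollary 1.** *In the setting of Theorem 2, suppose that the $f_i$ are twice differentiable and that $\nabla^2f_i(x)\preceq e^{S\|x-y\|}\nabla^2f_i(y)$ for all $i,x,y$. Suppose that the nodes know $S$ and a bound $B\ge\|x^*\|$, and can compute Hessian-vector products. Then, with probability at least $1-\delta$, an $\varepsilon$-solution can be found in*
$$(1+SB)(\chi+\chi_{\rm Q}\sqrt\kappa)\cdot\operatorname{polylog}\big(\Lambda(1+SB)/\varepsilon\big)$$
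*rounds.*

Regularized logistic regression satisfies this Hessian condition with $S$ equal to the largest norm of a feature vector.

## 6 Lower Bounds

We call a method *support-respecting* if each vector that a node queries, sends or outputs vanishes on all coordinates that have been zero in every oracle answer and message that node has received. Such a method may send arbitrarily many vectors. It may also make arbitrarily many primal, dual or proximal queries between rounds. The class contains the linear-span methods of Kovalev et al. (2021b) and both versions of ROAM.

**Theorem 3.** *Let $\tau\ge2$ and $b\ge1$ be integers. Let $n=3\tau b$, $\kappa\ge2$ and $\varepsilon<1/(2n^{3/2}\sqrt\kappa)$. There is a time-varying network on $n$ nodes with*
$$\chi=\Theta(\tau),\qquad\chi_{\rm Q}=\Theta(1+\chi/n^{1/2}),\qquad\chi_{\rm S}=\Theta(1+\chi/n^{1/4})$$
*on which every support-respecting method that finds an $\varepsilon$-solution needs:*

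*(a) $\Omega(\chi\sqrt\kappa)$ rounds, for some quadratics and some placement;*

*(b) $\Omega(\chi+\chi\sqrt{\kappa/n})$ rounds, for some quadratics in dimension at most $n^2\sqrt\kappa$ and every placement.*

For $1\le b\le\tau$ we have $\chi_{\rm Q}=\Theta(\sqrt{\tau/b})$, and (b) becomes $\Omega(\chi+\chi_{\rm Q}\sqrt\kappa)$. Theorem 1 is thus minimax optimal, up to logarithms, throughout $1\le\chi_{\rm Q}\le\sqrt\chi$. For $n\ge\chi^4$, part (a) and Theorem 2 give the separation described after Table 2.

# Appendix

## A Proof of Lemma 1

We use Proposition 4 of Schmidt et al. (2011). Let $G$ be $L_G$-smooth and $\mu_G$-strongly convex, with $q=L_G/\mu_G$ and $\beta=(1-q^{-1/2})^{1/2}$. Nesterov's method with step $1/L_G$, the momentum in (2), and gradient errors $e_i$ satisfies
$$\sqrt{G(x^k)-G^*}\le\beta^k\sqrt{2(G(x^0)-G^*)}+\sqrt{2/\mu_G}\sum_{i=1}^k\beta^{k-i}\|e_i\|.$$
Since $1-\beta\ge1/(2\sqrt q)$, it follows that
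$$\|x^k-x^*\|\le\sqrt{2q}\,e^{-k/(2\sqrt q)}\|x^0-x^*\|+\frac{4\sqrt q}{\mu_G}\max_i\|e_i\|.\tag7$$

Iteration (2) is this method applied to the Moreau envelope $G(c)=\min_x\Phi_c(x)$. Here $L_G=\lambda$, $\mu_G=\lambda/q$, and a gradient error is $\lambda$ times a proximal error. The last term of (7) is therefore at most $R/(8\kappa)$, which gives the iteration count. Also $\|x^k\|\le(\sqrt{2q}+2)R$, so $\|c^k\|\le3(\sqrt{2q}+2)R\le11\sqrt q\,R$. ∎

## B Proof of Lemma 2

Let $u_r=M_{t,r}e_v-\mathbf 1/n$ and $a_r=\|u_r\|^2$. We have $\|u_r\|_1\le2$ and $M_t^2\preceq M_t$ for all $t$. Hence (3) gives $a_{r+1}\le a_r-ca_r^{1+2/\nu}$ for a constant $c>0$, and so $a_r=O((r+1)^{-\nu/2})$. The same argument applies to the transposed products.

Combining (3) with $\|u\|_1^2\le n\|u\|^2$ gives $\chi\le C_0n^{2/\nu}$. Thus, for $r\le\chi$,
$$\rho(r)\le 1/n+O((r+1)^{-\nu/2})=O((r+1)^{-\nu/2}).$$
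This bounds $\chi_{\rm Q}$. Taking $r=\lfloor\chi^{8/(8+\nu)}\rfloor$ bounds $\chi_{\rm S}$.

Now let $W$ be the unweighted Laplacian of a connected graph, and let $u\perp\mathbf 1$. We may assume $\max_vu_v=\|u\|_\infty$. Sum the increments of $\max(u,0)^2$ along a simple path from a nonpositive entry to a maximal one. The Cauchy–Schwarz inequality gives $\|u\|_\infty^2\le2\|u\|\sqrt{u^\top Wu}$. Since $\|u\|^2\le\|u\|_1\|u\|_\infty$, we obtain $\|u\|^6\le4\,u^\top Wu\,\|u\|_1^4$. Finally, $\lambda_{\max}$ is at most twice the maximum degree. ∎

## C Proof of Lemma 3

We use Corollary 10.3 of Mackey et al. (2014), applied to a Hermitian dilation. Let $X_{vi}$ be $D\times D$ matrices with $\sum_{v,i}X_{vi}=0$ and $\|X_{vi}\|\le\beta$. Let $\sigma^2$ bound the norms of $\frac1n\sum_{v,i}X_{vi}X_{vi}^\top$ and $\frac1n\sum_{v,i}X_{vi}^\top X_{vi}$. Then
$$\Pr\Big[\Big\|\sum_vX_{v\pi(v)}\Big\|\ge a\Big]\le2D\exp\Big(-\frac{a^2}{12\sigma^2+4\sqrt2\,\beta a}\Big).$$

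The matrix in (6) equals $\sum_vX_{v\pi(v)}$ for
$$X_{vi}=a_vb_v^\top\otimes P_r(H_i-\bar H)P_{r'},\qquad a_v=M_{t,r}e_v,\qquad b_v=M_{t-r',r'}^\top e_v .$$
Clearly $\sum_iX_{vi}=0$. Put $\beta:=L\chi_{\rm Q}^2/\gamma$. Every $r\in\mathcal R$ is at most $\chi$, so $L\rho(r)/\lambda_r\le\beta$. This gives $\|X_{vi}\|\le\beta$.

Next, $\frac1n\sum_i(H_i-\bar H)^2\preceq L\bar H$ and $\sum_va_va_v^\top\preceq I$. Therefore
$$\frac1n\sum_{v,i}X_{vi}X_{vi}^\top\preceq\frac{L\rho(r')}{\lambda_{r'}}\;I\otimes P_r\bar HP_r\preceq\beta I .$$
The other variance is bounded symmetrically.

Each instance of (6) thus fails with probability at most $2nd\exp(-c_0^2C_1\ell/18)$. The length of the run is deterministic and polynomial in $\Lambda$ and $C_1$. A union bound finishes the proof when $C_1$ is large enough. ∎

## D An Auxiliary Lemma

For complex $\zeta$, write $s=1-\zeta$ and define
$$\varphi(s):=\gamma\sum_{j<m}\frac{s^2}{1+r_js},\qquad D(\zeta,h):=\varphi(s)+\lambda+\zeta h .$$

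**Lemma 6.** *For $|\zeta|\le1$ and $0\le h\le L$,*
$$|D(\zeta,h)|\ge\frac{\gamma|s|^2+\lambda+h}{22m}.$$

*Proof.* We have $|s|\le2$ and $\operatorname{Re}s\ge0$, so $|\varphi(s)|\le m\gamma|s|^2$. By conjugation, assume that $s$ has argument $\vartheta\in[0,\pi/2]$. The argument of $1+r_js$ lies in $[0,\vartheta]$, and it is at least $\vartheta/2$ if $r_j|s|\ge1$. Every term of $\varphi(s)$ therefore has argument in $[\vartheta,2\vartheta]$.

Let $Z=|\varphi(s)+\lambda+h|$. We claim that $\gamma|s|^2\le5Z$.

- If $|s|\le1/r_*$, then $|\varphi(s)|\le\lambda/2$. Hence $Z\ge\lambda/2\ge\gamma|s|^2$.
- If $\vartheta\le\pi/4$, all summands lie in the first quadrant. Hence $Z$ is at least the modulus of the term $j=0$, which is at least $\gamma|s|^2/3$.
- Otherwise, choose $j$ with $1\le r_j|s|\le2$. This term has modulus at least $\gamma|s|^2/3$ and argument in $[\pi/4,3\pi/4]$. All terms have nonnegative imaginary part, so $Z\ge\gamma|s|^2/(3\sqrt2)$.

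It follows that $\lambda+h\le Z+|\varphi(s)|\le(1+5m)Z$, and thus $\gamma|s|^2+\lambda+h\le11mZ$.

Finally, $D$ differs from $\varphi(s)+\lambda+h$ by $hs$, and
$$h|s|\le\tfrac12\sqrt{L/\gamma}\,(\gamma|s|^2+h).$$
The claim follows because $\gamma\ge(11m)^2L$. ∎

## E Proof of Lemma 4

**Step 1: an operator equation.** Count time from the start of the epoch. On sequences $x=(x^0,\dots,x^{T-1})$ in $(\mathbb R^d)^n$, with the Euclidean norm, define
$$(\mathcal Sx)^0=0,\qquad(\mathcal Sx)^{t+1}=M_tx^t .$$
Then $\|\mathcal S\|\le1$, and $\mathcal S$ commutes with $\bar H$. Von Neumann's inequality (1951) states that $\|F(\mathcal S)\|\le\max_{|\zeta|\le1}|F(\zeta)|$ for every contraction $\mathcal S$ and every rational $F$ without poles in the closed unit disc. We apply it on each eigenspace of $\bar H$.

Let $\mathbf g$ be the sequence equal to $g$ at all nodes and times. Algorithm 2, including its initialization, reads
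$$(I+r_j(I-\mathcal S))u_j=x,\qquad \mathcal Sy=\lambda x+\gamma(I-\mathcal S)\sum_ju_j,\qquad(I-\mathcal S)y=\mathbf g-(A+E)x.$$
Eliminating $y$ and the $u_j$ gives $D(\mathcal S,\bar H)x=\mathcal S(\mathbf g-Ex)$. By Lemma 6,
$$x=\mathcal G(\mathbf g-Ex),\qquad\mathcal G:=\mathcal S\,D(\mathcal S,\bar H)^{-1}.\tag8$$
Let $\iota$ be the isometry $g\mapsto\mathbf g/\sqrt{nT}$. If $x=\mathcal K\mathbf g$ solves (8), then $\mathcal T=\iota^*\mathcal K\iota$.

**Step 2: equal Hessians.** We have
$$\frac{(h+\lambda)\zeta}{D(\zeta,h)}-1=-F(\zeta,h)\,\frac{r_*s}{1+r_*s},\qquad F:=\frac{(\lambda+\varphi(s)/s)(1/r_*+s)}{D(\zeta,h)}.$$
The numerator of $F$ has modulus at most
$$(\lambda+m\gamma|s|)(1/r_*+|s|)\le4m(\lambda+\gamma|s|^2).$$
Lemma 6 gives $|F|\le88m^2$.

Gossip fixes consensus vectors. The operator $r_*(I-\mathcal S)(I+r_*(I-\mathcal S))^{-1}$ therefore maps $\mathbf g$ to the consensus sequence with values $(r_*/(1+r_*))^{t+1}g$. Its squared norm is at most $nr_*\|g\|^2/2$. By (5),
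$$\|A^{1/2}\iota^*\mathcal G\iota A^{1/2}-I\|\le88m^2\sqrt{r_*/(2T)}=\tfrac14.\tag9$$

**Step 3: decomposition over time scales.** For $r\in\mathcal R$, define
$$\omega_0=(1-\zeta^2)^2,\qquad\omega_r=(1-\zeta^{2r})^2(2+\zeta^{2r})\quad(1\le r<r_*),\qquad\omega_{r_*}=2-\zeta^{2r_*}.$$
For $1\le r<r_*$ we have $\zeta^{2r}\omega_r=(1-\zeta^{4r})^2-(1-\zeta^{2r})^2$. Telescoping gives $\sum_{r\in\mathcal R}\zeta^{2r}\omega_r=1$.

On the unit disc, $|\omega_r|\le12\min\{1,(r+1)^2|s|^2\}$ for $r<r_*$. Also $|\omega_{r_*}|\le3$ and $\lambda_{r_*}\le2\lambda$. In all cases,
$$|\omega_r|\,(h+\lambda_r)\le12(\gamma|s|^2+\lambda+h).$$
By Lemma 6, the operator $\Omega_r:=(\bar H+\lambda_rI)\,\omega_r(\mathcal S)\,\mathcal G$ has norm at most $264m$. With $\mathcal B_r:=\mathcal S^rP_r$, we obtain
$$\mathcal G=\sum_{r\in\mathcal R}\mathcal B_r\Omega_r\mathcal B_r=\mathcal B\,\Omega\,\mathcal C .$$
Here $\mathcal B$ is the block row of the $\mathcal B_r$, $\mathcal C$ is their block column, and $\Omega=\operatorname{diag}(\Omega_r)$. Since $|\mathcal R|\le2m$ and $\lambda_r\ge\lambda$, both $\|A^{1/2}\mathcal B\|$ and $\|\mathcal CA^{1/2}\|$ are at most $\sqrt{2m}$.

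**Step 4: unequal Hessians.** The operator $\mathcal B_rE\mathcal B_{r'}$ maps time $t-r'$ to time $t+r$ through the matrix in (6). Its norm is therefore at most $c_0/m^4$. Hence $\mathcal Z:=\mathcal CE\mathcal B$ satisfies $\|\mathcal Z\|\le2c_0/m^3$, and $\|\Omega\mathcal Z\|\le1/2$. Solving (8) gives
$$\mathcal K=\mathcal B(I+\Omega\mathcal Z)^{-1}\Omega\,\mathcal C .$$
Consequently,
$$\|A^{1/2}(\mathcal K-\mathcal G)A^{1/2}\|\le2m\cdot2\|\Omega\|^2\|\mathcal Z\|\le8\cdot264^2c_0=\tfrac14 .$$
Together with (9), this proves the first claim. The formula for $\mathcal K$ also gives $\|\mathcal K\|=O(m^2/\mu)$, which proves the second. ∎

## F Proof of Theorem 1

Work on the event of Lemma 3, which involves only the Hessians and the network. By Lemma 4, the exact update $w\mapsto w-\mathcal T\nabla\Phi_c(w)$ at least halves the distance to $\operatorname{prox}(c)$ in the norm $\|\cdot\|_A$. This holds for every $w$ and $c$.

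We have $q\le\Lambda^{O(1)}$. By induction, using Lemmas 1 and 4, all inputs to Average are bounded by $\Lambda^{O(1)}R$, or by $\Lambda^{O(1)}\mu R$ for gradients. The averaging errors are thus negligible, and $K=O(\ell)$ epochs reach the accuracy required by Lemma 1.

An epoch takes $\tilde O(\chi)$ rounds, so a stage takes $\tilde O(\chi\sqrt q)$. Since $r_*>\chi/2$, (5) gives $\sqrt q=\tilde O(1+\chi_{\rm Q}\sqrt\kappa/\chi)$. Summing over the stages finishes the proof. ∎

## G Proof of Lemma 5

Fix $c$. Write $\Phi=\Phi_c$, $x^\circ=\operatorname{prox}(c)$ and $\Delta=\Phi-\Phi(x^\circ)$. The function $\Phi$ is $2L$-smooth and $\lambda$-strongly convex. For $x\in(\mathbb R^d)^n$, put $\boldsymbol\Delta(x)=\sum_v\Delta(x_v)$.

**Step 1: an ideal run.** First suppose that each epoch receives $g=Q(\nabla\Phi(w))$, with the exact gradient inside $Q$. Its error is at most $\epsilon_g:=h\sqrt d$.

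Let $U$ be the set of nodes used before a given iteration. The exact gradient is symmetric in the $f_i$, and gradient differences ignore the linear terms of Section 5.1. The current state therefore depends on $\pi$ only through $\pi|_U$. Given $\pi|_U$ and all past coins and shifts, the remaining functions are placed uniformly on the remaining nodes.

Let $M$ be the product of the $r$ gossip matrices of this iteration. Nodes belong to $U$ independently, each with probability at most $KTp$. The rows of $M$ have squared norm at most $\rho$. By Hoeffding's inequality,
$$\|M\mathbf 1_U\|_\infty\le u:=KTp+\sqrt{K\rho}\tag{10}$$
holds in all iterations, except with probability $nKTe^{-2K}$. Averaging the entries of $M\mathbf 1_U$ also gives $|U|/n\le u$.

Since $N^4K\rho\le c_1^4$, a small $c_1$ ensures that $p\le u\le1/2$ and $96NTu\le1/48$. In the expectations below, we set all error quantities to zero once (10) has failed. This preserves the upper bounds, because (10) is determined before the current coins are drawn.

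**Step 2: bias and variance.** Write $x=x^k$ and $e=M\big((g_v)_v-\nabla\boldsymbol\Delta(x)\big)$. Put
$$\psi_{iv}=\nabla\phi_i(x_v)-\nabla\phi_i(w),\qquad V_v=\frac1n\sum_i\|\psi_{iv}\|^2,\qquad V=\sum_vV_v .$$
Smoothness and convexity give $\frac1n\sum_i\|\nabla\phi_i(a)-\nabla\phi_i(x^\circ)\|^2\le4L\Delta(a)$ for every $a$. Hence
$$V\le8L\big(\boldsymbol\Delta(x)+n\Delta(w)\big).\tag{11}$$

Apart from the error in $g$, the conditional bias before gossip has two parts.

- At $v\notin U$, it is the mean of $\psi_{iv}$ over unused functions minus the mean over all functions. By Cauchy–Schwarz, its squared norm is at most $\frac u{1-u}V_v\le2uV_v$.
- At $v\in U$, it is a vector $\beta_v$ with $\|\beta_v\|^2\le V_v$. By (10), $\|\sum_{v\in U}M_{av}\beta_v\|^2\le u\sum_vM_{av}V_v$ for each node $a$. After gossip, this part has squared norm at most $uV$.

Therefore
$$\|\mathbb Ee\|^2\le12uV+2n\epsilon_g^2 .\tag{12}$$

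For the variance, let $n'=n-|U|$. Let $\Gamma_{vv'}$ be the scalar covariance of $\psi_{iv}$ and $\psi_{iv'}$ for a uniformly chosen unused function $i$. The matrix $\Gamma$ is positive semidefinite, and $\Gamma_{vv}\le2V_v$.

At an unused node, $g_v$ has variance at most $2V_v/p$. At two distinct unused nodes, the covariance of $g_v$ and $g_{v'}$ is $-\Gamma_{vv'}/(n'-1)$. Since $\Gamma\succeq0$, the cross terms contribute at most $\sum_vM_{av}^2\Gamma_{vv}$ to the variance of $e_a$. Summing over $a$ gives
$$\mathbb E\|e-\mathbb Ee\|^2\le4\rho V/p.\tag{13}$$

**Step 3: a Lyapunov function.** Define
$$\Psi(y,z)=N\boldsymbol\Delta(y)+\frac1{2\eta}\sum_v\|z_v-x^\circ\|^2,\qquad \Psi^k=\Psi(y^k,z^k).$$
Write $G=\nabla\boldsymbol\Delta(x)$. The error-free update is $y'=M(x-\theta G)$, $z'=M(z^k-\eta G)$. By Jensen's inequality, applying $M$ does not increase $\Psi$. Smoothness gives $N\boldsymbol\Delta(x-\theta G)\le N\boldsymbol\Delta(x)-\frac\eta2\|G\|^2$. Since $z^k-x=N(x-y^k)$, convexity gives
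$$\sum_v\langle G_v,z_v^k-x^\circ\rangle\ge\boldsymbol\Delta(x)+N\big(\boldsymbol\Delta(x)-\boldsymbol\Delta(y^k)\big).$$
Combining these facts yields $\Psi':=\Psi(y',z')\le\Psi^k-\boldsymbol\Delta(x)$.

The function $e\mapsto\Psi(y'-\theta e,z'-\eta e)$ is nonnegative and $2\eta$-smooth. Its gradient at zero thus has norm at most $2\sqrt{\eta\Psi'}$. Conditionally on the past,
$$\mathbb E\Psi^{k+1}\le(1+\tfrac1T)\Psi'+T\eta\|\mathbb Ee\|^2+\eta\,\mathbb E\|e\|^2 .$$
Insert (11)–(13) and use $96NTu+16N\rho/p\le1/24$. We obtain
$$\mathbb E\Psi^{k+1}\le(1+\tfrac1T)\Psi^k-\tfrac{23}{24}\boldsymbol\Delta(x^k)+\tfrac n{24}\Delta(w)+4T\eta n\epsilon_g^2 .$$

Strong convexity and $\lambda=L/N^2$ give $\Psi^0\le3Nn\Delta(w)$. Unroll the recursion, using $(1+1/T)^T\le3$ and $T=36N$. For $Y:=\frac1{nT}\sum_{k<T}\boldsymbol\Delta(x^k)$, this gives
$$\mathbb EY\le0.4\,\Delta(w)+13T\eta\epsilon_g^2 .$$

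By convexity, the exact mean of all $x_v^k$ has gap at most $Y$. The inputs to Average have norm at most $\sqrt{2/\lambda}\,(\sqrt{nY}+\sqrt{\Delta(w)})$, and $\sqrt\Delta$ is $\sqrt L$-Lipschitz. With a small enough relative averaging error, the output $w^+$ satisfies $\Delta(w^+)\le1.1Y+0.05\Delta(w)$. Hence
$$\mathbb E\Delta(w^+)\le\tfrac12\Delta(w)+15T\eta\epsilon_g^2.\tag{14}$$

Take $K=O(\ell)$ large enough and $\epsilon_g$ negligible. By (14) and Markov's inequality, except with negligible probability, the final error is negligible and all epochs start at points of norm at most $\Lambda^{O(1)}R$.

**Step 4: the actual run.** At each epoch of the ideal run, consider the gradient that Average would return. Choose its precision so that, at points of the above norm, its error is at most $\Lambda^{-C}h$ for a large constant $C$. The rounding shift is fresh. By (4), this vector and the exact gradient round to the same point, except with negligible probability. If they agree in all $K$ epochs, the actual and ideal runs coincide.

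The number of rounds is $K(Tr+O(\chi\ell))$. ∎

## H Proof of Theorem 2

If $N=0$, then $\rho^{1/4}>c_1K^{-1/4}$. By (7), a stage of Nesterov's method takes $\tilde O(\chi\sqrt\kappa)=\tilde O(\chi_{\rm S}\sqrt\kappa)$ rounds.

Now let $N\ge1$. Consider an ideal outer loop in which $x^{k+1}=Q(\operatorname{prox}(c^k))$, on a grid fine enough for Lemma 1. It always finds an $\varepsilon$-solution. Its centers depend only on $f$ and on the outer rounding shifts, so they are independent of $\pi$.

Apply Lemma 5 separately at each of these $\Lambda^{O(1)}$ centers. Ask for an error smaller than the outer grid width by a large power of $\Lambda$. By (4) and a union bound, with probability at least $1-\delta$, every rounded answer equals the ideal one. The union bound needs no independence between calls. On this event, induction shows that the actual outer loop coincides with the ideal one.

Since $N\le\sqrt\kappa$, we have $q\le2\kappa/N^2$. A stage therefore takes
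$$\tilde O\Big(\frac{\sqrt\kappa}N(Nr+\chi)\Big)=\tilde O\big(r\sqrt\kappa+\chi+\chi\rho^{1/4}\sqrt\kappa\big)$$
rounds, as claimed. ∎

## I Proof of Corollary 1

We follow the regularization path, as do Marteau-Ferey et al. (2019). We may assume $\varepsilon R\le B\le R$ and, after increasing $S$, that $SB\ge1$. For $\alpha\ge\mu$, let $x_\alpha$ minimize $F_\alpha=f+\frac{\alpha-\mu}2\|\cdot\|^2$. Then $\|x_\alpha\|\le\|x^*\|\le B$.

Suppose that $a$ is independent of $\pi$ and that $\|\nabla F_\alpha(a)\|\le\alpha/(10S)$. Put $H=\nabla^2F_\alpha(a)$. On the ellipsoid $\|x-a\|_H\le\sqrt\alpha/(5S)$, the Hessian of $F_\alpha$ lies between $e^{-1/5}H$ and $e^{1/5}H$. The map
$$x\mapsto x-H^{-1}\nabla F_\alpha(x)$$
is thus a $\frac14$-contraction in $\|\cdot\|_H$. It moves the center by at most half the radius, so it maps the ellipsoid into the concentric one with three quarters of the radius. Logarithmically many steps, each with a polynomially small error, compute $x_\alpha$ to any polynomially small error.

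Each step is a quadratic problem with local Hessians $\nabla^2f_i(a)+(\alpha-\mu)I$. These matrices do not depend on $\pi$, and their common condition number is at most $\kappa$. Theorem 1 therefore applies. We round the final answer. By (4), it equals $Q(x_\alpha)$ except with polynomially small probability, and $Q(x_\alpha)$ is independent of $\pi$.

Start with $a=0$ and $\alpha=10LSB$, which is admissible because $\|\nabla f(0)\|\le LB$. Next take $\alpha'=\max\{\mu,\alpha/(1+\frac1{20SB})\}$. Then
$$\|\nabla F_{\alpha'}(x_\alpha)\|\le(\alpha-\alpha')B\le\alpha'/(20S).$$
On a fine enough grid, $Q(x_\alpha)$ is an admissible starting point for $\alpha'$. We reach $\alpha=\mu$ after $O(SB\log(10\kappa SB))$ such reductions.

All required accuracies and failure probabilities are inverse polynomials in $\Lambda SB/\varepsilon$. A union bound along the ideal sequence $Q(x_\alpha)$, as in Appendix H, finishes the proof. ∎

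## J Proof of Theorem 3

The moving bridge adapts the rotating star of Kovalev et al. (2021b). The alternating chain follows Scaman et al. (2017).

**The network.** Split the nodes into $3\tau$ blocks of size $b$. Let $\Pi_c$ average separately over the blocks numbered at most $c$ and over the remaining blocks. Put
$$c_t=\tau+1+(t\bmod\tau),\qquad M_t=\tfrac12(\Pi_{c_t-1}+\Pi_{c_t}),\qquad W(t)=I-M_t .$$
The graph consists of two cliques that share block $c_t$. All entries of $M_t$ are at most $3/n$, so $1/n\le\rho(r)\le3/n$ for $r\ge1$.

Write $\Pi_c=J+u_cu_c^\top$ with unit vectors $u_c\perp\mathbf 1$. Then
$$\langle u_{c-1},u_c\rangle^2=\Big(1-\frac1c\Big)\Big(1-\frac1{3\tau-c+1}\Big).$$
The second eigenvalue of $M_t$ is $\frac12(1+|\langle u_{c_t-1},u_{c_t}\rangle|)=1-\Theta(1/\tau)$, and $\lambda_{\max}=1$. This gives the stated values of $\chi$, $\chi_{\rm Q}$ and $\chi_{\rm S}$.

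Call the first $\tau$ blocks *left* and the last $\tau$ blocks *right*. A *period* consists of the rounds $j\tau,\dots,j\tau+\tau-1$ for some $j$. Information that leaves a left node during a period is confined, after each round $t$ of that period, to the blocks numbered at most $c_t$. It cannot reach a right node within the same period.

**A chain.** Take a set $X$ of $s$ left nodes and a set $Y$ of $s$ right nodes. Put $a=(L-\mu)s/(2n)$ and $D=\max\{1,\lfloor\sqrt{a/(2\mu)}\rfloor\}$. Give every node the function $\frac\mu2\|x\|^2$ on $\mathbb R^D$, and add
$$-x_1+\frac{L-\mu}4\sum_{l<D\text{ even}}(x_l-x_{l+1})^2\ \text{ on }X,\qquad\frac{L-\mu}4\sum_{l<D\text{ odd}}(x_l-x_{l+1})^2\ \text{ on }Y.$$
All these functions are $L$-smooth and $\mu$-strongly convex.

The minimizer solves $(\mu I+a\mathcal L)x^*=\frac sne_1$, where $\mathcal L$ is the Laplacian of a path. Hence $x^*\ge0$, $\mu\sum_lx_l^*=s/n$, and
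$$a(x_l^*-x_{l+1}^*)=\mu\sum_{j>l}x_j^*\le s/n .$$
It follows that
$$x_D^*\ge\frac sn\Big(\frac1{\mu D}-\frac{D-1}a\Big)\ge\frac1{2n\mu\sqrt\kappa}.\tag{15}$$

Coordinates can become nonzero only in increasing order. An odd coordinate first becomes nonzero in $X$, and an even one in $Y$. By induction, after $j$ periods all nodes have support in $\{1,\dots,2j-1\}$, and the nodes of $Y$ have support in $\{1,\dots,2j-2\}$. Coordinate $D$ therefore stays zero on $Y$ for at least
$$\tau D/2=\Omega\big(\chi+\chi\sqrt{\kappa s/n}\big)$$
rounds.

**Part (a).** Let $X$ be all left nodes and $Y$ all right nodes, so that $s=n/3$.

**Part (b).** Use a separate block of coordinates for each ordered pair $(i,i')$ of distinct functions. On that block, put the chain with $s=1$, in which $f_i$ plays the role of $X$ and $f_{i'}$ the role of $Y$. This direct sum preserves $L$ and $\mu$ and has dimension at most $n^2\sqrt\kappa$. Under every placement, some pair has $f_i$ on the left and $f_{i'}$ on the right.

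In both parts we may take $R\le\sqrt n/\mu$. By (15), an output whose coordinate $D$ in the relevant chain is zero has error greater than $\varepsilon R$. ∎
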